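# The Basin of Attraction of Gaussian Process Spatial Clustering Vanishes at a Sharp Geometric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Process Spatial Clustering (GPSC) fits one Gaussian process per cluster and moves each observation to the cluster that predicts it best. Its published guarantee is a bound on the misclustered proportion from which the true labels are recovered. We find the best possible bound of this kind. We study two regular spatial regions with uniformly separated regression functions, an RBF kernel with a nugget and bounded hyperparameters, and no spatial penalty. Let $d=\log n/\log\log n$, and let $V$ be the largest value that the Siciak extremal function of either region takes on the map.

For small Gaussian noise, such as standard deviation $1/\log n$, the basin of attraction of the true labels has radius $\exp\{-(2V+o(1))d\}$. Every labeling inside it is corrected in one step. Some labelings just outside it leave a constant fraction of the data misclustered for $\sqrt n$ iterations. The same constant gives a sharp noise threshold. Started at the truth, GPSC keeps the oracle error exponent when the squared signal-to-noise ratio is above $16Vd$, and loses at least three quarters of it below. At any fixed positive noise level, it moves from the true labels to within any prescribed distance of chance in a bounded number of steps.

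## 1 Introduction

In public health and other geographic applications, the relationship between a response and its risk factors often changes from one region to another, and the regions are unknown. GPSC (Anonymous, under review) looks for them by alternating Gaussian process (GP) regression on locations and covariates with reassignment by prediction error. Theorems 3.3 and 3.4 of that paper state that, for two clusters and large samples, assignments are correct once the ratio of misclustered to correctly clustered points is below $D_lE_l/(D_uE_u)$. Here $E_l/E_u$ measures the separation of the regression functions and $D_l/D_u$ the stability of the predictor. The size of this quantity is left open. How large can a valid tolerance be?

Parametric analogues suggest a constant. For symmetric two-component Gaussian mixtures with a large signal-to-noise ratio, Lloyd's algorithm reaches the optimal error exponent from an initial error close to $1/2$ (Lu & Zhou, 2016). Gao & Zhang (2022) extend this theory to other discrete structures, and Yi et al. (2014) give a local guarantee for mixed linear regression. On the negative side, hard assignment gives inconsistent parameter estimates (Bryant & Williamson, 1978), clusterwise regression can overfit by splitting the response (Brusco et al., 2008), and Lloyd's algorithm can freeze in high dimension (Lederman et al., 2026). These results do not determine the basin of a nonparametric method whose clusters occupy different parts of its input space.

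In that setting each GP must extrapolate into the other region. The RBF kernel does so with very small posterior variance (Yarotsky, 2013; Karvonen & Oates, 2026). Polynomial growth is known to govern noisy extrapolation (Demanet & Townsend, 2019; Batenkov et al., 2019), and Christoffel functions connect such growth to leverage (Pauwels et al., 2018) and to Siciak's extremal function (Bloom & Shiffman, 2007). We borrow these ideas. Extrapolation gives a distant mislabeled point great leverage, and we show that this leverage sets the stability of the whole iteration, including the constant in the exponent.

Under the assumptions of Section 3, our contributions are 1) matching upper and lower bounds on the basin of attraction at small noise, 2) a sharp noise threshold for keeping the oracle error exponent, and 3) a proof that the true labels decay to chance at fixed noise. The lower bounds hold for every instance satisfying the assumptions, and allow the hyperparameters to be re-estimated at each step. Proofs are in Appendix C.

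## 2 Model

### 2.1 Gaussian Process Regression

Let $K_\theta(z,z')=\sigma^2e^{-\|z-z'\|^2/(2b)}$ with $\theta=(\sigma^2,b)$, and let $\mathcal H_\theta$ be its reproducing kernel Hilbert space (RKHS). Given an index set $I$ with kernel matrix $K_\theta$ and responses $Y$, and a nugget $\eta>0$, the zero-mean GP predictor is

$$\operatorname{GPR}(I)=\operatorname*{arg\,min}_{g\in\mathcal H_\theta}\ \sum_{i\in I}(y_i-g(z_i))^2+\eta\|g\|_\theta^2 .$$

The minimum equals $\eta Y^\top(K_\theta+\eta\,\mathrm{Id})^{-1}Y$. We choose $\theta$ to maximize the likelihood $N(Y\mid0,K_\theta+\eta\,\mathrm{Id})$ over a set $\Theta$, which may be a single point.

The original paper writes its predictor with $\eta=0$. In that case each cluster interpolates its own members, so every labeling is a fixed point, apart from ties. A nugget is therefore needed, and the scikit-learn regressor used there adds one by default.

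### 2.2 GP Spatial Clustering

We observe independent pairs $(z_i,y_i)$, $i\le n$, where $z_i=(s_i,x_i)\in Z=\mathcal S\times\Omega$ consists of a location in $\mathbb R^2$ and covariates in $\mathbb R^p$. The true label is $l_i=j$ when $s_i\in\mathcal S_j$, for $j=1,2$, and

$$y_i=f_{l_i}(x_i)+\tau\xi_i,\qquad \xi_i\sim N(0,1)\text{ independent of }z_i .$$

The noise level $\tau=\tau_n$ is bounded and may depend on $n$.

> **Algorithm 1 (GPSC with two clusters and no spatial penalty).** Given labels $\ell^0$, repeat for $t=1,2,\dots$:
>
> 1. Fit $g_j^t=\operatorname{GPR}(\{i:\ell_i^{t-1}=j\})$ for $j=1,2$, each with its own $\theta$.
> 2. Set $\ell_i^t=\arg\min_j(y_i-g_j^t(z_i))^2$.

We write $\mathrm{err}_t$ for the fraction of indices with $\ell_i^t\ne l_i$, minimized over the two ways of naming the clusters. Thus $\mathrm{err}_t\le1/2$, and $1/2$ is chance level.

## 3 Theory

The relevant feature of the map is how fast a polynomial can grow outside a region.

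**Definition 3.1.** Let

$$V_j=\sup\Big\{\frac{\log\max_{\mathcal S}|P|}{\deg P}:\ P\text{ a nonconstant real polynomial on }\mathbb R^2,\ \max_{\mathcal S_j}|P|\le1\Big\},\qquad V=\max(V_1,V_2).$$

This $V_j$ is the supremum over $\mathcal S$ of the extremal function of $\mathcal S_j$ (Siciak, 1962). We make the following assumptions throughout.

- **(A1)** $\mathcal S$ and $\Omega$ are convex bodies. The law $\mu$ of $z_i$ has a density bounded above and away from zero on $Z$.
- **(A2)** $f_1,f_2$ belong to the RKHS of some RBF kernel on $\Omega$, and $E_l:=\min_\Omega|f_1-f_2|>0$. We put $E_u:=\max_\Omega|f_1-f_2|$.
- **(A3)** $\mathcal S_1,\mathcal S_2$ are nonempty compact sets with union $\mathcal S$ and intersection of measure zero. For some $r_0>0$, each is a union of convex bodies that contain discs of radius $r_0$.
- **(A4)** $\Theta\subset(0,\infty)^2$ is compact, and $\eta=\eta_n$ is deterministic with $|\log\eta_n|=o(\log n)$.

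Assumption (A3) is an interior cone condition and allows nonconvex regions. It gives $V<\infty$, by Chebyshev's bound along lines through a disc in $\mathcal S_j$. It also gives $V>0$, as one sees from a quadratic that peaks inside the other region.

Only $n$, $\tau$ and $\eta$ vary. "With high probability" (w.h.p.) means with probability tending to one. Put

$$d=\frac{\log n}{\log\log n},\qquad a_n=\frac{E_l^2}{8\tau^2d}.$$

When $\tau\to0$, the oracle rule that assigns each point to the nearer of $f_1(x_i)$ and $f_2(x_i)$ errs with probability $e^{-(1+o(1))a_nd}$.

**Theorem 3.2 (Basin of attraction).** *Assume (A1)–(A4) and fix $\delta\in(0,2V)$.*

*(a) Suppose $\liminf a_n>2V$, where $\tau=0$ is allowed. Then w.h.p., simultaneously for all $\ell^0$ with $\mathrm{err}_0\le e^{-(2V+\delta)d}$ and all $t\ge1$,*

$$\mathrm{err}_t\le e^{-(1-o(1))a_nd}.$$

*In particular, $\mathrm{err}_t=0$ if $a_nd\ge(1+\delta)\log n$.*

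*(b) Suppose $\tau\ge e^{-o(d)}$. There is a constant $c>0$ such that w.h.p. some labeling $\ell^0$ with $\mathrm{err}_0\le e^{-(2V-\delta)d}$ satisfies*

$$\mathrm{err}_t\ge c\qquad\text{for all }1\le t\le\sqrt n .$$

Both parts apply when, for example, $\tau=1/\log n$. The radius $e^{-(2V+o(1))d}$ is smaller than every negative power of $\log n$. Its exponent does not depend on the separation, the design density, the hyperparameter bounds or the nugget.

The labeling in (b) only moves points out of one true cluster, which we may name cluster 2. In the notation of the original paper, it has $n_{12}=0$ and $n_{21}/n_{22}=O(e^{-(2V-\delta)d})$. Hence no positive constant can serve as the tolerance in the noisy guarantee, and the best possible tolerance has exponent $2V$.

The bad labeling is chosen after seeing the data. The next result shows that ordinary noise meets the same barrier.

**Theorem 3.3 (Noise threshold).** *Assume (A1)–(A4). Let $a_n=a>0$ be constant and let $\ell^0$ be the true labeling. Then w.h.p. $\mathrm{err}_1=e^{-(a+o(1))d}$, and the following hold.*

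*(a) If $a>2V$, then $\mathrm{err}_t=e^{-(a+o(1))d}$ for all $t\ge1$.*

*(b) If $a<2V$, then $\mathrm{err}_t\ge e^{-(a/4+o(1))d}$ for all $2\le t\le\sqrt n$.*

The transition is at $E_l^2/\tau^2=16Vd$, and the error exponent jumps there. Below it, the few points misassigned in the first step pull one GP halfway to the wrong function somewhere on the map. Halving the separation divides the exponent by four.

At fixed noise this halving continues until no signal is left.

**Theorem 3.4 (Decay to chance).** *Assume (A1)–(A4). Let $\tau>0$ be fixed and let $\ell^0$ be the true labeling. For every $\varepsilon>0$ there is $t_\varepsilon$, depending only on $\varepsilon$, such that w.h.p.*

$$\mathrm{err}_t\ge\tfrac12-\varepsilon\qquad\text{for all }\ \log_2(1+E_u/\tau)+t_\varepsilon\le t\le\sqrt n .$$

The two GPs end up tracking the upper and lower halves of the noise in both regions. Doubling the signal delays this bound by only about one iteration. For Lloyd's algorithm on Gaussian mixtures, by contrast, a large constant signal-to-noise ratio keeps the error small.

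## 4 Examples

### 4.1 Example 1 - Two Half Squares

Split $[-1,1]^2$ along $s_1=0$. A polynomial of degree $k$ bounded by one on $[-1,1]$ is at most $\cosh(k\operatorname{arccosh}u)$ at $u>1$, with equality for the Chebyshev polynomial. Applying this on horizontal lines gives $V=\operatorname{arccosh}3$. The basin has radius about $e^{-3.53d}$, and the noise threshold is $E_l^2/\tau^2\approx28.2\,d$.

### 4.2 Example 2 - Ball and Background

The first simulation of the original paper uses a disc of radius $2.8$ centered in $[-5,5]^2$. Take this map with any functions satisfying (A2). The same argument on lines through the center gives $V_{\rm disc}=\operatorname{arccosh}(\sqrt{50}/2.8)\approx1.578$.

On each such line the background contains $[-5,-2.8]\cup[2.8,5]$. The Green function of this pair of intervals is at most $\frac12\log(7.8/2.2)<0.64$ in the gap, so $V=V_{\rm disc}$. The basin has radius about $e^{-3.16d}$, and the threshold is $E_l^2/\tau^2\approx25.2\,d$. The most dangerous errors are corner points assigned to the disc.

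## 5 Discussion

The GP in each cluster behaves like a polynomial of degree $d$, and a mislabeled point at the worst location has leverage $e^{(2V+o(1))d}/n$. This one quantity explains both thresholds. The damage persists because the algorithm's objective rewards fitting the noise.

These failures belong to the iteration and not to the statistical problem: in Theorem 3.3 the first step attains the oracle exponent for every $a$. A guarantee with a constant tolerance requires a different algorithm or model, for instance one that removes location from the GP input or assigns labels by region.

## A Appendix Overview

Section B lists what the theorems do not cover. Section C.1 develops the shared tools, and Sections C.2–C.4 prove the three theorems.

## B Potential Limitations

The results are asymptotic, and $d$ grows slowly, so the constants in Section 4 are not finite-sample predictions. We do not treat more than two clusters, the spatial penalty, an estimated nugget, or random initialization. Theorem 3.2(b) needs some noise, so for $\tau=0$ we prove only the positive half. We do not know whether the factor $1/4$ in Theorem 3.3(b) is the true long-run value.

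The cap $t\le\sqrt n$ only controls the drift caused by re-estimating $\theta$. When $\Theta$ is a single point, the objective in Lemma C.5 is exactly monotone and the lower bounds hold with no cap.

## C Proofs

### C.1 Auxiliary Lemmas

Let $q=p+2$, $Z_j=\mathcal S_j\times\Omega$, and $f(z)=f_j(x)$ on $Z_j$. Attach an independent uniform variable $U_i\in[0,1]$ to each observation and put $\omega_i=(z_i,\xi_i,U_i)$. We write $\mathbb E_n$ for the sample mean and $\mathbb E$ for the mean over a fresh $\omega$, with fitted functions held fixed. Constants $c,C>0$ may change from line to line.

We write $A\lesssim B$ for $A\le e^{o(d)}B$, and call a quantity *negligible* if it is $O(n^{-c})$. We use repeatedly that

$$\log n=e^{o(d)},\qquad e^{Cd}=n^{o(1)},\qquad\lfloor\kappa d\rfloor!=n^{\kappa+o(1)}.$$

All bounds are uniform in $\theta\in\Theta$. We work on the event that $\max_i|\xi_i|\le\log n$ and $\mathbb E_n\xi^4\le4$, which holds w.h.p.

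Put $Q_I(h)=\mathbb E_n[1_Ih^2]+\frac\eta n\|h\|_\theta^2$. The fit $g=\operatorname{GPR}(I)$ satisfies the normal equations

$$\mathbb E_n[1_I(y-g)h]=\tfrac\eta n\langle g,h\rangle_\theta\qquad(h\in\mathcal H_\theta).\tag{1}$$

Taking $h=g$ shows that every fit has $Q_I(g)\le\mathbb E_ny^2\le C$. Hence $\|g\|_\theta\le n^{1/2+o(1)}$.

Call a deterministic function $F=P_0+P_1f_1+P_2f_2$ *admissible* if the $P_k$ are polynomials in $z$, bounded on $Z$ by a constant, with degree at most $\kappa d$ for a fixed $\kappa<1$.

**Lemma C.1 (Approximation).**

*(a) For fixed $\kappa>0$, each $g\in\mathcal H_\theta$ is uniformly within $n^{-\kappa/2+o(1)}\|g\|_\theta$ of a polynomial of degree at most $\kappa d$ on $Z$. The same holds for $f_j$, with error $n^{-\kappa/2+o(1)}$.*

*(b) For admissible $F$ there is $F^\theta\in\mathcal H_\theta$ with $\sup_Z|F^\theta-F|\le n^{-2}$ and $\|F^\theta\|_\theta\le n^{\kappa/2+o(1)}$. For $F=f_j$ or a fixed polynomial, the norm is $n^{o(1)}$.*

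*(c) Every kernel matrix on at most $n$ points of $Z$ satisfies $0\le\log\det(\mathrm{Id}+K_\theta/\eta)\le n^{o(1)}$.*

*Proof.* The functions $e_\alpha=\sigma b^{-|\alpha|/2}z^\alpha e^{-\|z\|^2/(2b)}/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H_\theta$ (Steinwart et al., 2006).

Consider the condition $|a_\alpha|\le MC^{|\alpha|}/\sqrt{\alpha!}$ on Taylor coefficients. It is preserved under products, because $\sum_{\beta\le\alpha}\binom\alpha\beta^{1/2}\le2^{|\alpha|}$. It holds for $e^{\pm\|z\|^2/(2b)}$. Hence it holds for $g$ with $M=C\|g\|_\theta$, and for $f_j$ with $M=C$. Under this condition the Taylor remainder after degree $k$ is at most $MC^{k+1}/\sqrt{k!}$ on $Z$. This proves (a).

For (b), it suffices to treat $P\phi$ with $\phi\in\{1,f_1,f_2\}$. Let $\Psi$ be the Taylor polynomial of degree $\lfloor6d\rfloor$ of $\phi e^{\|z\|^2/(2b)}$, and take $F^\theta=P\Psi e^{-\|z\|^2/(2b)}$. The error is $n^{-3+o(1)}$. Since $Z$ contains a cube, the coefficients of $P$ are at most $C^d$. A monomial $z^\beta$ of $P$ and a monomial $z^\gamma$ of $\Psi$ contribute at most

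$$C^d\sqrt{(\beta+\gamma)!/\gamma!}\le C^d\sqrt{2^{7d}\beta!}\le n^{\kappa/2+o(1)}$$

to the norm, and there are $n^{o(1)}$ such pairs. For fixed degree, $\kappa$ can be taken arbitrarily small.

For (c), split $K_\theta=\sum_\alpha e_\alpha e_\alpha^\top$ at degree $6d$. The low part has rank at most $(6d+1)^q$ and norm at most $Cn$. The high part has trace at most $n^{-1}$. So the log determinant is at most $(6d+1)^q\log(1+Cn/\eta)+1/(n\eta)$. ∎

**Lemma C.2 (Uniform law).** *Let $\Gamma_n(\omega,u)$, $u\in\mathbb R^2$, be deterministic, with absolute value and Lipschitz constant in $u$ at most $n^{o(1)}(1+\xi^2)$. Then w.h.p.*

$$\big|(\mathbb E_n-\mathbb E)\,\Gamma_n(\omega,g_1(z),g_2(z))\big|\le n^{-1/2+o(1)}$$

*simultaneously for all $\theta_j\in\Theta$ and $\|g_j\|_{\theta_j}\le n$.*

*Proof.* By Lemma C.1(a) with $\kappa=6$, these functions are within $n^{-2+o(1)}$ of polynomials of degree at most $6d$ with coefficients at most $n^{1+o(1)}$. They therefore have a uniform $1/n$-net of log cardinality $O(d^q\log n)=n^{o(1)}$. Discarding $|\xi|>\log n$ changes the means by $o(1/n)$. Hoeffding's inequality and a union bound over the net finish the proof. ∎

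When the functions are bounded by $e^{Cd}$, we apply this lemma to linear and quadratic expressions by clipping $u$ at that level.

Call $I$ *$j$-full* if it omits at most $nd^{-5q}$ of the indices with $l_i=j$.

**Lemma C.3 (Extrapolation).**

*(a) Let $W\subset Z$ be a convex body with inradius at least a constant, and let $\|g\|_\theta\le n$. Then $g-f_j$ is within $1/n$ on $Z$ of a polynomial $P$ with*

$$\sup_W|P|+\sup_W\|\nabla P\|\lesssim\|g-f_j\|_{L^2(W,\mu)}+1/n.$$

*(b) W.h.p., $\sup_Zh^2\lesssim e^{2Vd}Q_I(h)$ for all $j$-full $I$ and all $h\in\mathcal H_\theta$.*

*Proof.* On a convex body $W$ of minimal width $w$, a polynomial of degree $k$ satisfies $\sup_W\|\nabla P\|\le(4k^2/w)\sup_W|P|$ (Wilhelmsen, 1974). Shrink $W$ toward a maximizer of $|P|$ by the ratio $c/k^2$. For $k\le Cd$, this gives a ball of radius $d^{-3}$ in $W$ on which $|P|\ge\frac12\sup_W|P|$. Part (a) follows from this and Lemma C.1(a) with $\kappa=6$.

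For (b), the uniform law for the VC class of balls shows that w.h.p. every ball of radius $d^{-3}$ in $Z$ contains at least $nd^{-4q}$ observations. Normalize $Q_I(h)=1$, so that $\|h\|_\theta\le n^{1/2+o(1)}$. For fixed $\varepsilon>0$, Lemma C.1(a) gives a polynomial $P$ of degree at most $(1+\varepsilon)d$ within $1$ of $h$.

By (A3), there is a ball of radius $d^{-3}$ in $Z_j$ on which $|P|\ge\frac12\sup_{Z_j}|P|$. It contains at least $nd^{-4q}/2$ points of $I$, so $\sup_{Z_j}|P|\le Cd^{2q}$. Applying Definition 3.1 to $P(\cdot,x)$ for each $x$ gives $\sup_Z|P|\le Cd^{2q}e^{(1+\varepsilon)Vd}$. Let $\varepsilon\downarrow0$. ∎

**Lemma C.4 (Passing to the population).** *Let $A$ be a deterministic set of values of $\omega$, which may depend on $n$. Suppose $I$ is $j$-full and differs from $\{i:\omega_i\in A\}$ in a negligible fraction of indices. Put*

$$w(z)=\Pr(A\mid z),\qquad m(z)=\mathbb E[y\mid A,z],\qquad L(g)=\int w(g-m)^2\,d\mu.$$

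*For $g=\operatorname{GPR}(I)$ and admissible $F$, w.h.p. $\sup_Z|g|\le e^{Cd}$ and, up to negligible errors,*

$$L(g)+\tfrac\eta n\|g\|_\theta^2\le L(F),\qquad\int w(g-m)F\,d\mu=0.$$

*Proof.* The bound on $g$ is Lemma C.3(b). It implies that replacing $1_I$ by $1_A$, and then $\mathbb E_n$ by $\mathbb E$, changes the means of $1_I(y-g)^2$, $1_I(y-F)^2$ and $1_I(y-g)F$ negligibly.

For the first claim, compare $g$ with $F^\theta$, whose penalty is $n^{\kappa-1+o(1)}$. Then use that $\mathbb E[1_A(y-g)^2]-L(g)$ does not depend on $g$. For the second, take $h=F^\theta$ in (1), whose right side is at most $n^{(\kappa-1)/2+o(1)}$ in absolute value. ∎

Define the objective

$$J_t=\mathbb E_n\min_j(y-g_j^t)^2+\tfrac\eta n\sum_j\|g_j^t\|^2,$$

where each norm uses the $\theta$ of its own fit. The next lemma shows that once the algorithm has fitted some of the noise, it cannot return to the truth.

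**Lemma C.5 (No return).**

*(a) $J_t\le J_s+n^{-1/2+o(1)}$ for all $1\le s\le t\le\sqrt n$.*

*(b) Let $\tau\ge e^{-Cd}$, and let $G\in[e^{-Cd},1]$ be deterministic. W.h.p., if $J_s\le\tau^2(1-G)$, then*

$$\mathrm{err}_t\ge\frac{G}{8\log(12/G)}\qquad\text{for all }s\le t\le\sqrt n.$$

*Proof.* Let $R_\theta(I)$ be the minimum in the definition of $\operatorname{GPR}(I)$. Maximum likelihood minimizes $R_\theta(I)/\eta+\log\det(\mathrm{Id}+K_\theta/\eta)$. By Lemma C.1(c), the chosen $\theta$ therefore minimizes $R_\theta(I)$ up to $n^{o(1)}$. So refitting raises the objective by at most $n^{-1+o(1)}$, and reassignment does not raise it. This proves (a).

For (b), name the clusters so that $\ell^t$ has error $\mathrm{err}_t$, and put $M=4\log(12/G)$. Then

$$J_t\ge\mathbb E_n\min\{(y-g^t_{l})^2,M\tau^2\}-M\tau^2\,\mathrm{err}_t ,$$

where $l$ is the true label. By Lemma C.2 we may replace $\mathbb E_n$ by $\mathbb E$ at negligible cost. Shifting a centered Gaussian makes its absolute value stochastically larger, so this mean is at least

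$$\tau^2\,\mathbb E\min(\xi^2,M)\ge\tau^2\big(1-e^{-M/4}\,\mathbb E\,\xi^2e^{\xi^2/4}\big)\ge\tau^2(1-G/4).$$

Together with (a), this gives $M\,\mathrm{err}_t\ge G/2$. ∎

Finally, we need a polynomial that is flat on a fixed disc and nearly as small as possible on the other region. We obtain it by the usual binomial amplification.

**Lemma C.6 (Plateau).** *For $0<v<V_1$ there are constants $\kappa<1$ and $c>0$, a fixed disc $B_0\subset\mathcal S\setminus\mathcal S_1$, and polynomials $T=T_n(s)$ of degree at most $\kappa d$ such that, for large $n$,*

$$0\le T\le1\text{ on }\mathcal S,\qquad T\le e^{-vd}\text{ on }\mathcal S_1,\qquad T\ge1-e^{-cd}\text{ on }B_0.$$

*Proof.* Take $v'\in(v,V_1)$ and a polynomial $P$ of degree $k$ with $|P|\le1$ on $\mathcal S_1$ and $M:=\max_{\mathcal S}|P|\ge e^{kv'}$. For small $\varepsilon>0$, put $\phi=P^2/M^2$, $N=\lfloor(1-\varepsilon)d/(2k)\rfloor$, and

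$$T(s)=\Pr\{\operatorname{Bin}(N,\phi(s))\ge(1-\varepsilon)N\}.$$

This is a polynomial of degree at most $(1-\varepsilon)d$. Let $H$ be the binary entropy. On $\mathcal S_1$, a union bound gives

$$T\le e^{H(\varepsilon)N}\phi^{(1-\varepsilon)N}\le\exp\{H(\varepsilon)d-(1-\varepsilon)^2v'd+O(1)\},$$

which is at most $e^{-vd}$ for small $\varepsilon$. The set $\{\phi>1-\varepsilon/2\}$ is nonempty and relatively open in $\mathcal S$, and it misses $\mathcal S_1$ for small $\varepsilon$. It contains a disc, on which Hoeffding's inequality gives $1-T\le e^{-\varepsilon^2N/2}$. ∎

From now on, name the clusters so that $V=V_1$. Since $\Omega$ is connected, after possibly replacing $y$ by $-y$ we may assume that $\Delta:=f_1-f_2>0$. Put $\nu=\sqrt{2/\pi}$ and $\lambda(u)=\mathbb E[\xi\mid\xi>u]$.

### C.2 Proof of Theorem 3.2

**Part (a).** We first show that w.h.p., for every labeling with error $\rho\le d^{-5q}$, the resulting fits satisfy

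$$\max_j\sup_Z|g_j-f_j|\lesssim\rho e^{2Vd}+n^{-1/2+o(1)}.\tag{2}$$

Let $I$ be cluster $j$ and let $h=g_j-f_j^\theta$. Equation (1) gives

$$Q_I(h)=\mathbb E_n[1_I(y-f_j^\theta)h]-\tfrac\eta n\langle f_j^\theta,h\rangle_\theta .$$

Put $N=\sup_Z|h|+\|h\|_\theta/n$. Lemma C.3(b) gives $N\lesssim e^{Vd}Q_I(h)^{1/2}$. The right side of the identity has four parts.

- Replacing $f_j^\theta$ by $f_j$ costs at most $n^{-2}N$.
- Replacing $I$ by the true cluster costs at most $C\rho N\log n$.
- The remaining noise term $\tau\mathbb E_n[1_{\{l=j\}}\xi h]$ is at most $n^{-1/2+o(1)}N$, by Lemma C.2 applied to $h/N$.
- The inner product term is at most $n^{-1/2+o(1)}Q_I(h)^{1/2}$, by Lemma C.1(b).

Hence $Q_I(h)^{1/2}\lesssim\rho e^{Vd}+n^{-1/2+o(1)}$. A second application of Lemma C.3(b) proves (2).

Choose $\delta'\in(0,\delta]$ with $\liminf a_n>2V+\delta'$. If $\rho\le e^{-(2V+\delta')d}$, then (2) is at most $\beta:=e^{-\delta'd/2}$. Every point misassigned in the next step then lies in the set

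$$\{i:\tau|\xi_i|\ge E_l/2-\beta\},$$

which does not depend on the labeling. By the Gaussian tail bound and Markov's inequality, w.h.p. this set contains at most a fraction $e^{-(1-o(1))a_nd}$ of the indices. That fraction is again below $e^{-(2V+\delta')d}$, so the argument repeats for all $t$. If $a_nd\ge(1+\delta)\log n$, the fraction is below $1/n$.

**Part (b).** Apply Lemma C.6 with $v\in(V-\delta/2,V)$. Put $B=B_0\times\Omega$ and $\rho=e^{-(2V-\delta)d}$. Let $\ell^0$ assign to cluster 1 the observations in

$$A=\{l=1\}\cup\{z\in B,\ \xi>0,\ U\le\rho\},$$

and the rest to cluster 2. W.h.p. $\mathrm{err}_0\le\rho$, so Lemma C.4 applies to both first fits $g_1,g_2$.

For cluster 1, we have $(w,m)=(1,f_1)$ on $Z_1$, $(w,m)=(\rho/2,f_2+\tau\nu)$ on $B$, and $w=0$ elsewhere. The function $F=f_1+T(f_2+\tau\nu-f_1)$ is admissible, and

$$L(F)\le Ce^{-2vd}+C\rho e^{-2cd}\le\rho e^{-c'd}$$

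for some $c'>0$, because $2v>2V-\delta$. Lemma C.4 now gives

$$\int_{Z_1}(g_1-f_1)^2d\mu+\int_B(g_1-f_2-\tau\nu)^2d\mu+\tfrac\eta n\|g_1\|^2\le Ce^{-c'd}.$$

For cluster 2, we have $w=0$ on $Z_1$, while $w\ge1/2$ and $|m-f_2|\le C\rho$ on $Z_2$. Taking $F=f_2$ gives

$$\int_{Z_2}(g_2-f_2)^2d\mu+\tfrac\eta n\|g_2\|^2\le C\rho^2 .$$

Both bounds are $o(\tau^2)$.

To bound $J_1$, pass from $\mathbb E_n$ to $\mathbb E$ by Lemma C.2. Then use $g_1$ on $Z_1\cup\{z\in B,\xi>0\}$ and $g_2$ elsewhere. Since $\mathbb E[1_{\{\xi>0\}}(\xi^2-(\xi-\nu)^2)]=1/\pi$, we obtain

$$J_1\le\tau^2\big(1-\mu(B)/\pi+o(1)\big).$$

Lemma C.5(b), with the constant $G=\mu(B)/4$, completes the proof. ∎

### C.3 Proof of Theorem 3.3

Suppose the fits are uniformly within a deterministic $o(1)$ of $f_1,f_2$. The upper bound $e^{-(a+o(1))d}$ on the next error then follows as in Section C.2. For the lower bound, fix $\varepsilon>0$ and put $\Omega_\varepsilon=\{x:\Delta(x)\le(1+\varepsilon)E_l\}$, a set of positive measure. Every point with

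$$z\in\mathcal S_2\times\Omega_\varepsilon,\qquad\tau\xi\ge(1+2\varepsilon)E_l/2$$

is misassigned. W.h.p. such points make up a fraction $e^{-((1+2\varepsilon)^2a+o(1))d}$ of the sample. Letting $\varepsilon\downarrow0$, the error is $e^{-(a+o(1))d}$. By (2), this applies at $t=1$ for every $a$. By Section C.2, it applies at every $t$ when $a>2V$.

Now let $a<2V$ and fix a small $\varepsilon<1/8$. Write $g_j=g_j^2$.

**Step 1: the second fits are accurate on their own regions.** By (2) with $\rho=0$, the first fits are within $n^{-1/2+o(1)}$ of $f_1,f_2$. So, apart from a negligible fraction of indices, $\ell_i^1=1$ exactly when $\omega_i\in A=\{y>(f_1+f_2)/2\}$. Lemma C.4 thus applies to both clusters.

For cluster 1, on $Z_1$ we have $w\ge1/2$ and $|m-f_1|\le Ce^{-ad}$. On $Z_2$, using $u<\lambda(u)<u+1/u$ for $u>0$,

$$w=\Pr\{\xi>\Delta/(2\tau)\}\le e^{-ad},\qquad m=f_2+\tau\lambda(\Delta/(2\tau))=f_2+\Delta/2+O(\tau^2).$$

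Cluster 2 is symmetric. Taking $F=f_j$ gives, with $L_j$ the loss of cluster $j$,

$$L_j(g_j)+\tfrac\eta n\|g_j\|^2\le Ce^{-ad},\qquad\int_{Z_j}(g_j-f_j)^2d\mu\le Ce^{-ad}.\tag{3}$$

By (A3) and Lemma C.3(a), $\sup_{Z_j}|g_j-f_j|=o(1)$.

**Step 2: $g_1$ is pulled halfway to $f_2$.** Take $T$ from Lemma C.6 with $v\in(a/2,V)$. By Lemma C.4, $\int w(g_1-m)T\,d\mu$ is negligible. We bound two parts of this integral by Cauchy–Schwarz and (3).

- The part over $Z_1$ is at most $Ce^{-(v+a/2)d}$.
- The part over $\mathcal S_2\times(\Omega\setminus\Omega_\varepsilon)$ is at most $Ce^{-((1+\varepsilon)^2+1)ad/2}$.

Both are $O(e^{-(a+c)d})$. Therefore the part over $\mathcal S_2\times\Omega_\varepsilon$ is also $O(e^{-(a+c)d})$.

On the other hand, integrating over $B_0\times\Omega_{\varepsilon'}$ and letting $\varepsilon'\downarrow0$ shows that

$$\int_{\mathcal S_2\times\Omega_\varepsilon}wT\,d\mu\ge e^{-(a+o(1))d}.$$

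So the $wT$-weighted average of $g_1-m$ over $\mathcal S_2\times\Omega_\varepsilon$ is $o(1)$. Put $u=g_1-f_2$. Then some $z_0=(s_0,x_0)\in\mathcal S_2\times\Omega_\varepsilon$ satisfies

$$u(z_0)\le(1+\varepsilon)E_l/2+o(1).$$

**Step 3: the pull covers a set of substantial measure.** By uniform continuity, there is a constant $r>0$ such that $\Delta\le(1+2\varepsilon)E_l$ on the convex body

$$W=\mathcal S\times\{x\in\Omega:\|x-x_0\|\le r\}.$$

Its inradius is bounded below uniformly in $x_0$. On $W$ we have $w\ge e^{-((1+2\varepsilon)^2a+o(1))d}$, so (3) gives $\|u\|_{L^2(W,\mu)}\lesssim e^{4\varepsilon ad}$. By Lemma C.3(a), $u$ is within $1/n$ of a polynomial whose gradient on $W$ is $\lesssim e^{4\varepsilon ad}$.

On $Z_1$ we have $u\ge E_l-o(1)$. Hence a segment in $W$ from $z_0$ to $\mathcal S_1\times\{x_0\}$ contains a point where $u=(1/2+\varepsilon)E_l$. Shrinking $W$ toward this point gives a set $W'$ with

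$$\mu(W')\gtrsim e^{-4q\varepsilon ad},\qquad E_l/2\le u\le(1/2+2\varepsilon)E_l\ \text{ on }W'.$$

The upper bound on $u$ forces $W'\subset Z_2$.

**Step 4: the objective drops.** On $Z_2$ we have $g_2=f_2+o(1)$. If $z\in W'$ and $\tau\xi\ge(1/4+2\varepsilon)E_l$, then

$$(y-g_2)^2-(y-g_1)^2=(g_1-g_2)(2y-g_1-g_2)\ge\varepsilon E_l^2-o(1).$$

The condition on $\xi$ has probability $e^{-((1+8\varepsilon)^2a/4+o(1))d}$. Use $g_1$ on this event and the fit of the true cluster elsewhere. Lemma C.2 and (3) give

$$J_2\le\tau^2+Ce^{-ad}-e^{-(a/4+C_0\varepsilon)d},$$

where $C_0$ does not depend on $\varepsilon$. For small $\varepsilon$ the last term dominates $Ce^{-ad}$. Apply Lemma C.5(b) with $G=e^{-(a/4+2C_0\varepsilon)d}$, and let $\varepsilon\downarrow0$. ∎

### C.4 Proof of Theorem 3.4

Rescaling $y$, $f_j$, $\sigma$ and $\sqrt\eta$ together, we may assume $\tau=1$.

**Step 1: a scalar recursion.** Let

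$$h(u)=\tfrac12\big(\lambda(u)-\lambda(-u)\big).$$

This is Lloyd's threshold update for a standard Gaussian. Its convergence is classical (Kieffer, 1982), and we include the short argument. We have

$$\lambda'(u)=\lambda(u)(\lambda(u)-u)=1-\operatorname{Var}(\xi\mid\xi>u)\in(0,1).$$

Thus $h$ is odd with $0<h'<1$, its only fixed point is zero, and $|h(u)|\le(|u|+\nu)/2$.

Put $c_1(z)=-\Delta/2$ on $Z_1$, $c_1(z)=\Delta/2$ on $Z_2$, and $c_{t+1}=h(c_t)$. After $\lceil\log_2(1+E_u)\rceil$ updates, $\sup_Z|c_t|\le2$. From then on $c_t$ tends to zero at a universal geometric rate.

**Step 2: GPSC follows the recursion.** We claim that, for each fixed $t\ge1$,

$$\mathbb E_n\big|1_{\{\ell^t=1\}}-1_{\{\xi>c_t(z)\}}\big|\to0\quad\text{in probability}.\tag{4}$$

For $t=1$ this follows from (2). Assume it for $t$. Let $I=\{i:\ell_i^t=1\}$, $g=g_1^{t+1}$, $A=\{\xi>c_t(z)\}$ and $m=f+\lambda(c_t)$. Put

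$$R_1=\mathbb E[1_A(y-m)^2],\qquad w_0=\inf_z\Pr(A\mid z)>0.$$

Compare $g$ with $P^\theta$ for a fixed polynomial $P$. By (4), Cauchy–Schwarz and the law of large numbers, $\mathbb E_n[1_I(y-P)^2]$ tends to $\mathbb E[1_A(y-P)^2]\le R_1+\|P-m\|_{L^2(\mu)}^2$. Polynomials are dense in $L^2(\mu)$, so

$$\mathbb E_n[1_I(y-g)^2]+\tfrac\eta n\|g\|^2\le R_1+o_{\mathbb P}(1).\tag{5}$$

For each fixed $M$, (4) and Lemma C.2 bound the left side below by $\mathbb E[1_A\min\{(y-g)^2,M\}]-o_{\mathbb P}(1)$.

Given $\gamma>0$, there is $M$ such that, for all $z$ and all $u\in\mathbb R$,

$$\mathbb E[1_A\min\{(y-u)^2,M\}\mid z]\ge\mathbb E[1_A(y-m)^2\mid z]+w_0\min\{(u-m)^2,1\}-\gamma.$$

Indeed, choose a large constant $C_1$. For $|u-m|>C_1$ and $M\ge C_1^2$, the left side is at least $w_0C_1^2/8$, which exceeds the right side. For $|u-m|\le C_1$, the left side converges uniformly, as $M\to\infty$, to $\mathbb E[1_A(y-m)^2\mid z]+\Pr(A\mid z)(u-m)^2$.

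It follows that $\mathbb E\min\{(g-m)^2,1\}\to0$ in probability. By Lemma C.2, the same is true with $\mathbb E_n$. In the same way, $g_2^{t+1}$ approaches $f-\lambda(-c_t)$. The difference of the two limits is positive and bounded away from zero, and their midpoint is $f+c_{t+1}$. Since $\xi$ has a continuous law, (4) holds for $t+1$.

Adding (5) for the two clusters gives $J_{t+1}\le R_1+R_2+o_{\mathbb P}(1)$. Here $R_1+R_2$ is the mean variance left after splitting $\xi$ at $c_t(z)$. It tends to $D_*:=1-2/\pi$ as $\sup_Z|c_t|\to0$.

By Step 1 and Lemma C.5(a), for every $\gamma'>0$ there is therefore a number $t'$, depending only on $\gamma'$, such that w.h.p.

$$J_t\le D_*+\gamma'\qquad\text{for all }\ \log_2(1+E_u)+t'\le t\le\sqrt n.\tag{6}$$

**Step 3: a nearly optimal objective forces chance-level labels.** On the compact square $[-\infty,\infty]^2$, the continuous functions

$$D_M(u)=\mathbb E\min\{(\xi-u_1)^2,(\xi-u_2)^2,M\}$$

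increase with $M$ to a lower semicontinuous function $D$. We have $D(\nu,-\nu)=D_*<1$, while $D\ge1$ if the two coordinates are equal or one is infinite. A minimizer thus has distinct finite coordinates, which must be the conditional means of their cells. Their midpoint is then a fixed point of $h$. So the only minimizers are $\pm(\nu,-\nu)$.

Fix $\gamma\in(0,\nu/4)$, and let $N_\gamma$ be the open $\gamma$-neighborhood of these two points in the maximum norm. By compactness, there are $\beta>0$ and $M$, depending only on $\gamma$, such that

$$D_M\ge D_*+\beta\ \text{ outside }N_\gamma,\qquad D_M\ge D_*-\beta\gamma\ \text{ everywhere}.$$

Take $\gamma'=\beta\gamma$ in (6), and put $u(z)=(g_1^t-f,\,g_2^t-f)$. Lemma C.2 gives $\int D_M(u)\,d\mu\le J_t+o(1)$. Hence $\mu\{u\notin N_\gamma\}\le3\gamma$ for all $t$ in the range of (6).

Let $\chi_\pm$ be Lipschitz functions with values in $[0,1]$ that equal one within $\gamma$ of $\pm(\nu,-\nu)$ and vanish beyond distance $2\gamma$. Code the true and current labels by $\zeta_i,\hat\zeta_i\in\{\pm1\}$, with $+1$ for cluster 1. If $\chi_\pm(u(z_i))>0$ and $|\xi_i|>2\gamma$, then $\hat\zeta_i=\pm\operatorname{sign}\xi_i$. Therefore

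$$\big|\hat\zeta-(\chi_+-\chi_-)(u)\operatorname{sign}\xi\big|\le1-(\chi_++\chi_-)(u)+2\cdot1_{\{|\xi|\le2\gamma\}}.$$

The function $\zeta\,(\chi_+-\chi_-)(u)\operatorname{sign}\xi$ has mean zero under $\mathbb E$, because $\xi$ is independent of $z$. Applying Lemma C.2 to it and to the right side above gives, uniformly in $t$,

$$|\mathbb E_n\zeta\hat\zeta|\le3\gamma+\frac{8\gamma}{\sqrt{2\pi}}+o(1)\le7\gamma .$$

Since $\mathrm{err}_t=\frac12(1-|\mathbb E_n\zeta\hat\zeta|)$, taking $\gamma\le\varepsilon/4$ completes the proof. ∎
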